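# What One Patch Reveals: The Local Density of States Determines Every Smooth Potential in the Plane and a Generic One in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative local density of states (LDOS) has been proposed as a training signal for learned Kohn–Sham Hamiltonians. It is known to determine a Hamiltonian matrix in a finite Gaussian basis when the reference levels are non-degenerate, a condition that fails for crystals and for many symmetric molecules. We study identifiability without a basis and with no assumption on the spectrum, for operators $H=-\Delta+V$ with $V$ smooth and bounded below. The data are the LDOS on an arbitrarily small open patch, over any energy interval.

In dimension $d\ge3$, we prove that these data determine $V$ everywhere, provided the restriction of $V$ to one ball in the patch lies in a residual set. After one explicit, arbitrarily small, finitely differentiable *mask* is added inside the patch, the data determine every such $V$. In the plane, every such $V$ is determined without a mask.

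If the metric is known on the patch, and is Euclidean there when $d\ge3$, the same data also determine an unknown complete manifold. On surfaces this can fail only if the patch is covered by locally minimizing closed geodesics of one length, and we show that it does sometimes fail. Under a priori derivative bounds, finitely many samples (masked if $d\ge3$) determine the potential on any ball to any prescribed accuracy, with non-effective constants.

## 1 Introduction

The Hohenberg–Kohn theorem says that the ground-state density on all of space determines the potential up to a constant. The density on a small patch does not. For example, a single positive orbital $\varphi$ can be altered outside the patch, which changes the potential $\Delta\varphi/\varphi$ there. The LDOS resolves the density by energy, and it is the quantity a scanning tunnelling microscope records (Tersoff & Hamann, 1985). Does the energy resolution make up for the missing part of space?

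Sun et al. (2026) train Hamiltonian networks on the cumulative LDOS. They justify this by proving that, in a finite Gaussian basis, it determines any Hamiltonian matrix with non-degenerate levels. Their proof reads off one squared orbital from each step in energy and then takes a square root. They name periodic systems as a next application. In a crystal, however, the spectrum is continuous and infinitely many states share an energy. The LDOS is then a sum of squares that cannot be separated into its terms.

The loss of information is real. A sum of squares is the diagonal of a two-point function, and two-point functions can differ while sharing a diagonal. For free electrons, $\cos(\xi\cdot(x-y))$ has diagonal $1$ for every direction of $\xi$. Sun et al. observe a related cancellation among products of $p$ orbitals. Existing results that recover a general operator from a patch avoid this difficulty by taking the two-point function as their data.

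We show that the diagonal suffices, for two different reasons. In dimension three and higher, fine structure in the potential scatters any hidden two-point function back onto the diagonal. In dimension two, a hidden two-point function produces a holomorphic differential, and the finite speed of waves forces that differential to vanish.

Our contributions are as follows. All of them concern smooth potentials that are bounded below.

- **Three and more dimensions.** The LDOS on a Euclidean patch determines the whole Hamiltonian if the potential is generic on one ball of the patch. The potential outside the ball and the competing Hamiltonian are otherwise arbitrary. With one fixed mask, no genericity is needed (Theorem 3.3).
- **Two dimensions.** Every potential on a known complete surface is determined. An unknown surface is determined as well, apart from one geometric exception, which does occur (Theorem 3.4 and Proposition 4.1).
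- **Implications for learning.** Under a priori derivative bounds, a small loss on finitely many samples (masked if $d\ge3$) forces an accurate potential on any given ball. For crystals with a given lattice it forces accurate band gaps. No level spacing enters (Corollary 3.5).

## 2 Background

**Hamiltonians.** A *Hamiltonian* is an operator $H=-\Delta_g+V$ on a connected complete smooth Riemannian manifold $(M,g)$ without boundary, where $V$ is real, smooth and bounded below. It is essentially self-adjoint. The main example is $M=\mathbb R^d$, with $V$ confining, decaying, periodic or disordered. We also use operators $H+w$, where $w$ is real, continuous and compactly supported.

**The cumulative LDOS.** For rapidly decreasing $f$, the operator $f(H)$ has a continuous kernel, and
$$f(H)(x,x)=\int f\,d\mu_x$$
for a positive measure $\mu_x$ of polynomial growth. If the spectrum is discrete, then $\mu_x=\sum_i|\psi_i(x)|^2\delta_{\varepsilon_i}$. Fix a width $\sigma>0$ and let $\Phi$ be the standard normal distribution function. Following Sun et al. (2026), set
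$$N[H](x,E)=\int\Phi\Big(\frac{E-\lambda}{\sigma}\Big)\,d\mu_x(\lambda).$$
Throughout, $I$ is a nonempty open energy interval.

**Patches.** Two Hamiltonians $H_1,H_2$ *share the patch* $U$ if $U$ is a nonempty connected open subset of both $M_1$ and $M_2$ on which $g_1=g_2$. The potentials are not assumed to agree on $U$.

They are *equivalent* if there is an isometry $F:M_1\to M_2$ that is the identity on $U$ and satisfies $V_1=V_2\circ F$. For two operators on Euclidean space, this means $V_1=V_2$.

## 3 Identifiability from a Patch

We first isolate what the diagonal can hide (Sec. 3.1). We then treat dimensions $d\ge3$ (Sec. 3.2) and $d=2$ (Sec. 3.3), and pass to finite samples (Sec. 3.4). The proofs are in Appendix A.

### 3.1 What the diagonal can hide

Let $B\subset\mathbb R^d$ be an open ball centred at the origin.

**Definition 3.1.** Let $W$ be a bounded real function on $B$. A *hidden solution* for $W$ is a bounded continuous real function $u$ on $B\times B$ such that
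$$\Delta_xu(x,y)=W(x)u(x,y),\qquad u(x,y)=u(y,x),\qquad u(x,x)=0 .$$
We call $W$ *separating* if, for every $E\in\mathbb R$, the only hidden solution for $W-E$ is zero.

Suppose two Hamiltonians have the same LDOS near $\overline B$. We will see that the difference of their Green's functions is then a hidden solution. The zero potential is not separating, as the difference of two of the cosines in Section 1 shows. The next result says that this behaviour is exceptional.

Choose $\psi\in C_c^\infty(\{|x|<1\})$ such that, for every multi-index $\alpha$, $\psi$ equals a nonzero multiple of $x^\alpha$ on some ball. To construct it, cut off the monomials to disjoint balls in $\{|x|<1/2\}$ and add them with coefficients small enough for convergence in $C^\infty$.

For an integer $k\ge1$, define the *mask*
$$w(x)=\sum_{i\ge i_0}h_i^{\,k}\,\psi(x/h_i),\qquad h_i=2^{-i!},\tag{1}$$
where $i_0$ is large enough that $\operatorname{supp}w\subset B$. The mask is smooth away from the origin and belongs to $C^{k-1}$. Its $C^{k-1}$ norm tends to zero as $i_0\to\infty$.

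**Theorem 3.2 (No hidden solutions).** *Let $d\ge3$.*

*(a) The separating potentials contain a dense $G_\delta$ subset $\mathcal G$ of $C^\infty(\overline B)$.*

*(b) For every $V\in C^\infty(\overline B)$, the potential $V+w$ is separating.*

No smooth mask could satisfy (b), since one could take $V=-w$.

### 3.2 Three and more dimensions

**Theorem 3.3 (Identifiability for $d\ge3$).** *Let $d\ge3$. Let two Hamiltonians share a patch $U$ that is an open subset of Euclidean $\mathbb R^d$ containing $\overline B$. Each of the following conditions implies that $H_1$ and $H_2$ are equivalent.*

*(a) $V_1|_{\overline B}\in\mathcal G$, and $N[H_1]=N[H_2]$ on $U\times I$.*

*(b) $N[H_1+w]=N[H_2+w]$ on $U\times I$, where $w$ is the mask (1).*

The genericity in (a) is local, so it is compatible with symmetry. Let $G$ be a space group or a finite point group, and choose the ball so that the images of $\overline B$ under $G$ are pairwise disjoint. Consider the Fréchet space of $G$-invariant smooth potentials with all derivatives bounded. Restriction to $\overline B$ is a continuous linear surjection from this space onto $C^\infty(\overline B)$, hence an open map. So the preimage of $\mathcal G$ is residual.

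A generic crystal or molecular potential *with any prescribed symmetry of this kind* is therefore determined among all Hamiltonians, including non-symmetric ones. Degeneracies forced by the symmetry do no harm.

### 3.3 Two dimensions

Call a closed geodesic *stable* if no uniformly close closed curve is shorter.

**Theorem 3.4 (Identifiability on surfaces).** *Let two Hamiltonians on surfaces share a patch $U$, and let $N[H_1]=N[H_2]$ on $U\times I$.*

*(a) If $M_1=M_2$ and the metrics are conformal, then $g_1=g_2$ and $V_1=V_2$ everywhere. In particular, every smooth potential on $\mathbb R^2$ that is bounded below is determined.*

*(b) In general, either $H_1$ and $H_2$ are equivalent, or there is $L>0$ such that every point of $U$ lies on a stable closed geodesic of length $L$ in $M_1$, and on one in $M_2$.*

Part (b) determines the topology, the metric and the potential as soon as one point of $U$ lies on no stable closed geodesic of $M_1$. This covers every patch in the following surfaces:

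- the Euclidean and hyperbolic planes;
- orientable surfaces of positive curvature, by Synge's second variation argument;
- surfaces with countably many closed geodesics, such as closed surfaces of negative curvature.

### 3.4 Finitely many samples

Fix constants $C_\alpha$ and let
$$\mathcal K=\{V\in C^\infty(\mathbb R^d):\ |\partial^\alpha V|\le C_\alpha\text{ for all }\alpha\}.$$
Write $N_V=N[-\Delta+V]$ if $d=2$. If $d\ge3$, write $N_V=N[-\Delta+V+w]$, with $\overline B\subset U$.

**Corollary 3.5 (Finite samples).** *For all $\varepsilon,R>0$, there are finitely many $(x_i,E_i)\in U\times I$ and a number $\tau>0$ such that, for all $\hat V,V^\star\in\mathcal K$,*
$$\sum_i\big|N_{\hat V}(x_i,E_i)-N_{V^\star}(x_i,E_i)\big|^2<\tau\quad\Longrightarrow\quad\max_{|x|\le R}|\hat V-V^\star|<\varepsilon .$$

**Implications.** Suppose both potentials have the same period lattice and the ball of radius $R$ contains a unit cell. Then the two unmasked Hamiltonians differ by less than $\varepsilon$ in operator norm. By the min–max principle, all band energies agree to within $\varepsilon$ and all band gaps to within $2\varepsilon$. The same samples work for every pair in $\mathcal K$, including metals and systems with band crossings.

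## 4 Examples

A flat torus and a rotated copy of it have the same constant LDOS, and in general they are not equivalent. So some hypothesis is needed in Theorems 3.3(a) and 3.4(b). In that example the two manifolds are still isometric. Even this can fail.

**Proposition 4.1 (Indistinguishable tori).** *Let $f(s)=3+\cos2\pi s+\sin4\pi s$, and set*
$$g=(f(s)+2f(t))(ds^2+dt^2),\qquad \Lambda_\pm=\{(m,n)\in\mathbb Z^2:\ m\equiv\pm n\bmod 3\}.$$
*The tori $(\mathbb R^2/\Lambda_\pm,g)$ are not isometric. Their Laplacians have the same LDOS, viewed as a function on $\mathbb R^2$.*

Locality of the operator is also necessary. Conjugate $H$ by an orthogonal operator that is the identity on $L^2(U)$. This leaves the LDOS on $U$ unchanged, but generally produces a different, nonlocal operator.

## 5 Related Work

**Diagonal data.** The theorem of Sun et al. (2026) allows an arbitrary symmetric matrix, so it covers nonlocal exchange in a finite basis, which our results do not. It requires non-degenerate reference levels.

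Wang, Wyman & Xi (2024) recover the metric of a compact manifold with simple spectrum from its LDOS at all points. They give counterexamples among flat tori of dimension at least four. We use only a patch and allow any spectrum, but we take the metric on the patch as known.

Liu (2026) recovers a planar Lipschitz domain from the regular part of its Green's function on the diagonal over an open set, using analyticity in the empty interior. Rakesh & Uhlmann (2015) treat coincident sources and receivers on a sphere, under an angular condition on the difference of the potentials.

**Two-point data.** The boundary control method (Belishev & Kurylev, 1992; Katchalov et al., 2001) recovers a manifold from the full kernel on $U\times U$. For this form of the problem, see Helin et al. (2018), Honda & Lu (2026) and Lassas & Wu (2026). Lemma A.2 is a version of that method, proved here in the finite-time form we need. Its last step resembles the intertwining argument of Arendt et al. (2012). Our contribution is the passage from the diagonal to two-point data.

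**Ideas used in the proofs.** Baire arguments against the solvability of differential systems go back to Lewy (1957) and Jacobowitz & Treves (1982). Masks are standard in phase retrieval (Candès et al., 2015). The induction on holomorphic differentials follows the idea of Calabi (1967) for minimal spheres, with finite propagation speed replacing the topology of the sphere. Proposition 4.1 combines separation of variables with finite covers, in the spirit of Sunada (1985).

## 6 Conclusion

For smooth Schrödinger Hamiltonians bounded below, completeness of the cumulative LDOS does not depend on a simple spectrum or on seeing the whole system. In the plane, one patch determines every potential. In higher dimensions, it determines a generic potential, and it determines every potential once a fixed small mask is added. Appendix B lists what remains open.

## References

- W. Arendt, M. Biegert, A. F. M. ter Elst. Diffusion determines the manifold. *J. Reine Angew. Math.* 667, 2012.
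- M. Belishev, Y. Kurylev. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. PDE* 17, 1992.
- E. Calabi. Minimal immersions of surfaces in Euclidean spheres. *J. Differential Geom.* 1, 1967.
- E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.* 39, 2015.
- P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12, 1973.
- N. Garofalo, F.-H. Lin. Unique continuation for elliptic operators: a geometric-variational approach. *Comm. Pure Appl. Math.* 40, 1987.
- T. Helin, M. Lassas, L. Oksanen, T. Saksala. Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.* 116, 2018.
- P. Hohenberg, W. Kohn. Inhomogeneous electron gas. *Phys. Rev.* 136, 1964.
- S. Honda, J. Lu. Gel'fand's inverse problem under Ricci curvature bounds. arXiv:2602.14527, 2026.
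- H. Jacobowitz, F. Treves. Non-realizable CR structures. *Invent. Math.* 66, 1982.
- A. Katchalov, Y. Kurylev, M. Lassas. *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC, 2001.
- M. Lassas, R. Wu. arXiv:2611.35468, 2026.
- G. Lebeau. Un problème d'unicité forte pour l'équation des ondes. *Comm. PDE* 24, 1999.
- H. Lewy. An example of a smooth linear partial differential equation without solution. *Ann. of Math.* 66, 1957.
- X. Liu. The interior inverse scattering problem from backscattering data: spectral comparison and uniqueness results. arXiv:2610.08011, 2026.
- Rakesh, G. Uhlmann. The point source inverse back-scattering problem. *Contemp. Math.* 644, 2015.
- F. Sun, H. Cheng, R. Li, Y. Chen, W. Wang, J. Cong, Y. Sun. Where the error lives: spectral representations of learned Kohn–Sham Hamiltonians. arXiv:2610.37843, 2026.
- T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.* 121, 1985.
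- D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. PDE* 20, 1995.
- J. Tersoff, D. Hamann. Theory of the scanning tunneling microscope. *Phys. Rev. B* 31, 1985.
- S. R. S. Varadhan. Diffusion processes in a small time interval. *Comm. Pure Appl. Math.* 20, 1967.
- S. Vessella. Quantitative estimates of strong unique continuation for wave equations. *Math. Ann.* 367, 2017.
- X. Wang, E. Wyman, Y. Xi. Hearing the shape of a drum by knocking around. arXiv:2407.18797, 2024.

## Appendix A. Proofs

Adding a common constant to the potentials, we may assume that all the Hamiltonians being compared, masked or not, are nonnegative. Write $C(t)=\cos(t\sqrt H)$, and let $p(t,x,y)$ be the heat kernel. Distances and open balls in $M_j$ are written $d_j$ and $B_j(x,r)$.

### A.1 Standard facts

**(F) Finite speed** (Chernoff, 1973). If $f$ has compact support, then $C(t)f$ is supported within distance $|t|$ of $\operatorname{supp}f$ and depends only on the coefficients there. We also use the identity $2C(t)C(s)=C(t+s)+C(t-s)$.

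**(T) Unique continuation for waves.** Let $v$ be a smooth solution of $(\partial_t^2+H)v=0$ on $\Omega\times(a,b)$, where $\Omega$ is connected and the coefficients are smooth. Suppose $v$ vanishes to infinite order on $\{y\}\times(a,b)$. Then $v(z,t)=0$ whenever $d_\Omega(y,z)<\min(t-a,b-t)$.

Vanishing near the segment is due to Lebeau (1999); see also Vessella (2017). The potential can be removed locally by dividing by a positive solution of $H\varphi=0$. The extension to the double cone is Tataru's theorem (Tataru, 1995; Katchalov et al., 2001).

**(D) Doubling** (Garofalo & Lin, 1987). Suppose $|\Delta u|\le n|u|$ on $B\times B\subset\mathbb R^{2d}$. If $u\not\equiv0$, then $u$ vanishes on no open set. Suppose in addition that
$$\sup_{B\times B}|u|\le n,\qquad \max_{\frac12\overline B\times\frac12\overline B}|u|\ge1 .\tag{2}$$
Put $m(r)=\max_{|(x,y)|\le r}|u|$. There are $C,\nu,r_1>0$, depending only on $n$ and $B$, such that
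$$m(r)\ge r^\nu/C,\qquad m(r')\le C(r'/r)^\nu m(r)\qquad(0<r\le r'\le r_1).$$

**(R) Rigidity of isometries.** If two local isometries are defined near a connected set and agree near one of its points, then they agree near each of its points.

### A.2 Reduction to two-point data

**Lemma A.1.** *If $N[H_1]=N[H_2]$ on $U\times I$, then $\mu_{1,x}=\mu_{2,x}$ for all $x\in U$, and $V_1=V_2$ on $U$. The same holds for the masked operators.*

*Proof.* The function $N(x,\cdot)$ is entire, so the equality holds for all real $E$. Its derivative is the convolution of $\mu_x$ with a Gaussian. Taking Fourier transforms gives $\mu_{1,x}=\mu_{2,x}$.

Hence $p_1(t,x,x)=p_2(t,x,x)$. The local expansion
$$p(t,x,x)=(4\pi t)^{-d/2}\big(1+t(\tfrac16\operatorname{Scal}(x)-V(x))+O(t^2)\big)$$
gives $V_1(x)=V_2(x)$. With a mask, apply this at $x\ne0$ and use continuity. ∎

For a real Schwartz function $\chi$, let $u_\chi$ be the kernel on $U\times U$ of
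$$\int\chi(t)\,\big(C_1(t)-C_2(t)\big)\,dt .$$
It is real, symmetric and continuous, and it is smooth if there is no mask. Under the hypothesis of Lemma A.1, $u_\chi(x,x)=0$.

For the rest of this subsection there is no mask, and $V_1=V_2$ on $U$. For $x\in U$, let $r(x)\in(0,\infty]$ be the supremum of the radii $r$ for which there is a Riemannian isometry of $B_1(x,r)$ onto $B_2(x,r)$ that preserves the potentials and is the identity near $x$.

By (R), these maps are restrictions of a single isometry
$$F_x:B_1(x,r(x))\to B_2(x,r(x)).$$
If $r(x)=\infty$, the Hamiltonians are equivalent.

Let $O=B(x,\delta)$ be a small convex ball with closure in $U$. We say that *the waves agree on $O$ up to time $T$* if
$$\langle C_1(t)f,f'\rangle=\langle C_2(t)f,f'\rangle\qquad\text{for }f,f'\in C_c^\infty(O),\ |t|<T .$$

**Lemma A.2 (Boundary control).** *(i) If $r(x)>\delta$, the waves agree on $O$ up to time $2(r(x)-\delta)$.*

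*(ii) If the waves agree on $O$ up to time $2\rho$, with $\rho>\delta$, then $r(x)\ge\rho-\delta$.*

*Proof.* (i) By (F), $F_x$ carries $C_1(t)f$ to $C_2(t)f$ for $|t|<r(x)-\delta$. Now use $C(2t)=2C(t)^2-1$.

(ii) *Step 1: a unitary map.* Let $v$ be a compactly supported distribution that annihilates $C_j(t)f$ for all $f\in C_c^\infty(B(y,\epsilon))$ and $|t|<s$. The time mollifications of $C_j(t)v$ are smooth solutions of the wave equation. By (T), we get $v=0$ on $B_j(y,s+\epsilon)$. Together with (F), this shows that the functions $C_j(t)f$ span a dense subspace of $L^2(B_j(y,s+\epsilon))$.

By the product formula in (F), the rule
$$\mathcal U\,C_1(t)f=C_2(t)f\qquad(f\in C_c^\infty(O),\ |t|<\rho)$$
preserves inner products. It extends to a unitary map from $L^2(B_1(x,\rho+\delta))$ onto $L^2(B_2(x,\rho+\delta))$. This map is the identity on $L^2(O)$. It sends $L^2(B_1(y,s))$ onto $L^2(B_2(y,s))$ for every $y\in O$ and $s\le\rho$.

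*Step 2: a homeomorphism.* Put $D_j=B_j(x,\rho-\delta)$. By Step 1, the restriction $\mathcal U:L^2(D_1)\to L^2(D_2)$ intertwines multiplication by $d_1(y,\cdot)$ and by $d_2(y,\cdot)$, for each $y\in O$.

These distance functions separate points. Indeed, suppose $z$ and $z'$ have the same distance to each $y\in O$. If $z=x$, then $z'=x$. Otherwise choose $y\in O\setminus\{x\}$ on a minimizing geodesic from $x$ to $z$. Follow that geodesic to $y$, and then a minimizing geodesic to $z'$. The resulting path is minimizing, so it has no corner, and $z'=z$.

By the Stone–Weierstrass theorem, conjugation by $\mathcal U$ is therefore an algebra isomorphism $C(\overline D_1)\to C(\overline D_2)$. It is induced by a homeomorphism $F$ with $d_2(y,F(z))=d_1(y,z)$ for $y\in O$. In particular, $F(D_1)=D_2$ and $F$ is the identity near $x$. With $a=\mathcal U1_{D_1}$, we have
$$\mathcal Uv=a\cdot(v\circ F^{-1})\qquad(v\in C(\overline D_1)),$$
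and $a=1$ near $x$.

*Step 3: intertwining.* Let $v\in C_c^\infty(D_1)$. The distribution $H_2\mathcal Uv-\mathcal UH_1v$ has compact support in $D_2$. It annihilates all the waves $C_2(t)f$ of Step 1, because $H_jC_j(t)f=C_j(t)H_jf$ and $H_1f=H_2f$. By Step 1, it vanishes.

Iterating this identity and using elliptic regularity shows that $\mathcal Uv$ is smooth. By symmetry, $\mathcal U$ is a bijection $C_c^\infty(D_1)\to C_c^\infty(D_2)$. Hence $a$ is smooth and nowhere zero, and $F$ is a diffeomorphism.

Comparing principal symbols in $H_2\mathcal U=\mathcal UH_1$ shows that $F$ is an isometry. Unitarity then gives $a^2=1$, so $a=1$ by connectedness. Therefore $V_1=V_2\circ F$. ∎

### A.3 Proof of Theorem 3.2

Let $\Gamma(x)=-c_d|x|^{2-d}$ be the fundamental solution of $\Delta$.

**Lemma A.3.** *Let $d\ge3$. Let $u_0(Z,X)$ be a nonzero polynomial that is harmonic in $X$. Then*
$$\Psi(X)=\int\Gamma(X-Z)\,u_0(Z,X)\,\psi(Z)\,dZ$$
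*is not a polynomial.*

*Proof.* Write $u_0=\sum c_{\alpha\beta}X^\alpha Z^\beta$, and take an integer $\ell>\deg u_0$. Each commutator with $\Delta$ lowers the degree of a polynomial coefficient. Hence $\Delta^\ell\circ X^\alpha=P_\alpha\circ\Delta$ for a differential operator $P_\alpha$ with polynomial coefficients. For all $f\in C_c^\infty(\mathbb R^d)$, it follows that
$$\Delta^\ell\int\Gamma(X-Z)u_0(Z,X)f(Z)\,dZ=Pf(X),\qquad P=\sum c_{\alpha\beta}\,P_\alpha\circ X^\beta .\tag{3}$$

We claim that $P\ne0$. Suppose otherwise, and choose $Z$ with $u_0(Z,\cdot)\ne0$. Letting $f$ tend to the point mass at $Z$ shows that $X\mapsto\Gamma(X-Z)u_0(Z,X)$ is polyharmonic on $\mathbb R^d$, hence smooth.

Let $Y(\xi)$ be the lowest nonzero homogeneous part of $u_0(Z,Z+\xi)$, and let $s$ be its degree. It is harmonic. Smoothness forces $|\xi|^{2-d}Y(\xi)$ to be a polynomial, of degree $s+2-d<s$. But on the unit sphere, $Y$ is orthogonal to all polynomials of degree below $s$. So $Y=0$, a contradiction.

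Now suppose $\Psi$ is a polynomial. By (3), $P\psi$ is a compactly supported polynomial, so $P\psi=0$. By the choice of $\psi$, each polynomial $Px^\alpha$ vanishes on a ball, and hence identically. An operator that annihilates all monomials is zero, which contradicts the claim. ∎

**Lemma A.4 (A small bump excludes hidden solutions).** *Let $d\ge3$, $k\ge1$ and $h_j\to0$. Assume that:*

- *the functions $W_j\in C^\infty(\overline B)$ are uniformly bounded, and $\|W_j\|_{C^K}=O(h_j^{-\epsilon})$ for every $K$ and every $\epsilon>0$;*
- *the continuous functions $\psi_j$ are supported in the closed unit ball and converge uniformly to $\psi$.*

*Put $w_j(x)=h_j^k\psi_j(x/h_j)$. Then there is no sequence of hidden solutions $u_j$ for $W_j+w_j$ that satisfy (2) with a fixed $n$.*

*Proof.* Suppose such a sequence exists. We will subtract the waves scattered by the bump. What remains is very smooth, yet its rescaled diagonal converges to a multiple of $\Psi$.

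*Step 1: blow-up.* By symmetry, $u_j$ solves the same equation in $y$, so (D) applies. Let $a_j=\max_{|(x,y)|\le h_j}|u_j|$. Then
$$a_j\ge h_j^\nu/C.\tag{4}$$
On balls that exhaust $\mathbb R^{2d}$, the functions
$$\tilde u_j(X,Y)=u_j(h_jX,h_jY)/a_j$$
are bounded by $C(1+|X|+|Y|)^\nu$. Their Laplacians in $X$ and in $Y$ are $O(h_j^2)\tilde u_j$. By interior estimates, a subsequence converges locally uniformly to a function $u_0$ that is harmonic in each variable. It has polynomial growth, and the maximum of $|u_0|$ on the unit ball is $1$. Thus $u_0$ is a nonzero polynomial.

*Step 2: removing the scattered waves.* On a sufficiently small ball $B'$ about the origin, independent of $j$, the Neumann series
$$G_j=\Gamma+\Gamma W_j\Gamma+\Gamma W_j\Gamma W_j\Gamma+\cdots$$
converges and satisfies $(\Delta-W_j)G_j=1$. Its kernel obeys
$$|G_j(x,z)-\Gamma(x-z)|\le C|x-z|^{3-d}.\tag{5}$$
Both facts follow from the estimate
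$$\int_{B'}|x-y|^{2-d}|y-z|^{2-d}\,dy\le C\operatorname{diam}(B')\,|x-z|^{3-d}.$$

For large $j$, the bump $w_j$ is supported in $B'$. Let $T_jf=G_j(w_jf)$. If $\Delta f=(W_j+w_j)f$, then $(\Delta-W_j)(f-T_jf)=0$. Apply $1-T_j$ to $u_j$ in each of the two variables, and call the result $v_j$. The functions $v_j$ are uniformly bounded on $B'\times B'$ and satisfy
$$(\Delta_x+\Delta_y)v_j=(W_j(x)+W_j(y))\,v_j .$$

Interior elliptic estimates of any fixed order depend polynomially on finitely many derivatives of $W_j$. Hence the diagonal $b_j(x)=v_j(x,x)$ satisfies
$$\|b_j\|_{C^K(\frac12B')}=O(h_j^{-1})\qquad\text{for every fixed }K.\tag{6}$$

*Step 3: the rescaled diagonal.* Since $u_j$ is symmetric and $u_j(x,x)=0$,
$$b_j(x)=-2\int G_j(x,z)w_j(z)u_j(z,x)\,dz+\iint G_j(x,z)G_j(x,z')w_j(z)w_j(z')u_j(z,z')\,dz\,dz'.$$
Put $x=h_jX$, with $X$ in a compact set, and rescale the integration variables by $h_j$. By (5) and Step 1, the first term equals $h_j^{k+2}a_j(-2\Psi(X)+o(1))$. The second is $O(h_j^{2k+4}a_j)$. Therefore
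$$\frac{b_j(h_jX)}{h_j^{k+2}a_j}\longrightarrow-2\Psi(X)\qquad\text{locally uniformly.}\tag{7}$$

Fix an integer $K>k+\nu+3$. By (4), (6) and Taylor's theorem, the left side of (7) differs from a polynomial of degree less than $K$ by $O(h_j^{K-k-\nu-3})$, locally uniformly. This error tends to zero. So $\Psi$ is a limit of polynomials of bounded degree, and is itself a polynomial. This contradicts Lemma A.3. ∎

**Proof of Theorem 3.2(a).** Let $\mathcal N_n$ be the set of $V\in C^\infty(\overline B)$ for which some $V-E$, with $|E|\le n$, has a hidden solution satisfying (2). By (D), a nonzero hidden solution can be normalized to satisfy (2) for some $n$. So every non-separating $V$ lies in some $\mathcal N_n$. Interior estimates and the Arzelà–Ascoli theorem show that $\mathcal N_n$ is closed.

Suppose $V$ is an interior point of $\mathcal N_n$. Then, for some $k\ge1$, the set $\mathcal N_n$ contains every smooth potential sufficiently close to $V$ in $C^{k-1}$. In particular, it contains $V+h^k\psi(\cdot/h)$ for all small $h$.

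Choose $h_j\to0$, with corresponding energies $E_j$ and hidden solutions $u_j$. These contradict Lemma A.4, applied with $W_j=V-E_j$ and $\psi_j=\psi$. Thus each $\mathcal N_n$ is nowhere dense. By Baire's theorem, we may take $\mathcal G=C^\infty(\overline B)\setminus\bigcup_n\mathcal N_n$. ∎

**Proof of Theorem 3.2(b).** Suppose $V+w-E$ has a nonzero hidden solution $u$, normalized to satisfy (2). With $h_j=2^{-j!}$, put
$$W_j=V-E+\sum_{i_0\le i<j}h_i^k\psi(\cdot/h_i),\qquad \psi_j(X)=\sum_{i\ge j}(h_i/h_j)^k\,\psi(h_jX/h_i).$$
Then $W_j+w_j=V+w-E$ for every $j\ge i_0$. The $\psi_j$ are supported in the unit ball and converge uniformly to $\psi$. The $W_j$ are uniformly bounded, and
$$\|W_j\|_{C^K}\le C_K\,j\,h_{j-1}^{-K}=C_K\,j\,h_j^{-K/j}.$$
So Lemma A.4 applies to the constant sequence $u_j=u$, and we have a contradiction. ∎

### A.4 Proof of Theorem 3.3

In case (a), set $w=0$. Write $H_j'=H_j+w$. By Lemma A.1, $V_1=V_2$ on $U$. By Theorem 3.2, $V_1+w$ is separating on $B$.

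For $\kappa>0$, consider the resolvents
$$R_j'=(H_j'+\kappa^2)^{-1}=\int\frac{e^{-\kappa|t|}}{2\kappa}\cos\big(t\sqrt{H_j'}\big)\,dt .$$
By (F), the two wave kernels agree on $B\times B$ for small $|t|$. We may therefore smooth the factor $e^{-\kappa|t|}$ near $t=0$ without changing the difference of the resolvent kernels on $B\times B$. That difference is thus $u_\chi$ for a Schwartz function $\chi$.

It is bounded, continuous and symmetric, and it vanishes on the diagonal. It solves $\Delta_xu=(V_1+w+\kappa^2)u$, because the two point sources cancel. So it is a hidden solution, and it must be zero. This proves
$$1_BR_1'1_B=1_BR_2'1_B\qquad\text{for all }\kappa>0 .$$

For large $\kappa$, we have $(H_j+\kappa^2)^{-1}=\sum_{m\ge0}R_j'(wR_j')^m$. Since $w$ is supported in $B$, the compression of this series to $L^2(B)$ depends only on $1_BR_j'1_B$. So the unmasked resolvents also agree on $L^2(B)$.

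By uniqueness of the Stieltjes transform, the spectral measures of $H_1$ and $H_2$ agree on pairs of functions supported in $B$. Hence the waves agree there for all time. Lemma A.2(ii) gives $r(0)=\infty$, and the Hamiltonians are equivalent. ∎

### A.5 Proof of Theorem 3.4

By Lemma A.1, $H_1$ and $H_2$ act on $U$ as the same differential operator $H$.

**Lemma A.5 (Holomorphic differentials).** *Let $U$ be a connected surface. Let $\mathcal W$ be a family of smooth real symmetric functions on $U\times U$ that vanish on the diagonal. Suppose that:*

- *$H_xu=H_yu\in\mathcal W$ for every $u\in\mathcal W$;*
- *all members of $\mathcal W$ vanish on $O\times O$, for some nonempty open $O\subset U$.*

*Then all members vanish to infinite order along the diagonal.*

*Proof.* We show by induction on $m\ge1$ that every member is locally $O(d(x,y)^m)$. The case $m=1$ holds by assumption. Assume the claim for $m$, and take $u\in\mathcal W$.

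In an isothermal coordinate, $H=-c(z)\partial_z\partial_{\bar z}+V$ with $c>0$. Expand
$$\tilde u(z,\zeta)=u(z+\zeta,z)\sim u_m(z,\zeta)+u_{m+1}(z,\zeta)+\cdots,$$
where $u_l$ is a homogeneous polynomial of degree $l$ in $(\zeta,\bar\zeta)$. Symmetry gives $u_m(z,-\zeta)=u_m(z,\zeta)$. So $u_m=0$ if $m$ is odd.

Let $m\ge2$ be even. The induction hypothesis applies to $u$, $H_xu$ and $H_yu$, and gives
$$\partial_\zeta\partial_{\bar\zeta}\tilde u=O(|\zeta|^m),\qquad(\partial_z-\partial_\zeta)(\partial_{\bar z}-\partial_{\bar\zeta})\tilde u=O(|\zeta|^m).$$
The first relation says that $u_m$ and $u_{m+1}$ are harmonic in $\zeta$. In particular,
$$u_m=Q(z)\zeta^m+\overline{Q(z)}\,\bar\zeta^m .$$
The terms of degree $m-1$ in the second relation then give
$$(\partial_{\bar z}Q)\,\zeta^{m-1}+\overline{(\partial_{\bar z}Q)}\;\bar\zeta^{m-1}=0 .$$
Since $m\ge2$, the two monomials are linearly independent. So $Q$ is holomorphic.

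The set of points near which $u_m$ vanishes is therefore open and closed in $U$. It contains $O$, so it is all of $U$. ∎

**Lemma A.6.** *Under the hypotheses of Theorem 3.4, $r(x)$ is constant on $U$.*

*Proof.* Let $x,x'\in U$ and $0<\rho<r(x)$. Put
$$\mathcal W=\{u_\chi:\ \chi\in C_c^\infty(-2\rho,2\rho)\}.$$
We have $H_xu_\chi=H_yu_\chi=-u_{\chi''}$. By Lemma A.2(i), every member vanishes on $O\times O$ for one small ball $O$ about $x$. By Lemma A.5, every member vanishes to infinite order on the whole diagonal.

Take a small convex ball $O'=B(x',\delta)$, a point $y\in O'$, and $\chi\in C_c^\infty(-\epsilon,\epsilon)$. The function
$$v(z,t)=u_{\chi(\cdot-t)}(z,y)$$
solves the wave equation on $O'\times\mathbb R$. It vanishes to infinite order at $z=y$ for $|t|<2\rho-\epsilon$. By (T), it vanishes on $O'$ for $|t|<2\rho-\epsilon-2\delta$.

Let $\chi$ tend to the Dirac mass. Then the waves agree on $O'$ up to time $2(\rho-\delta)$, and Lemma A.2(ii) gives $r(x')\ge\rho-2\delta$. Letting $\delta\to0$ and $\rho\to r(x)$ gives $r(x')\ge r(x)$. The reverse inequality follows by symmetry. ∎

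**Proof of Theorem 3.4(a).** The map $F_x$ is conformal on a connected open set and is the identity near $x$. By unique continuation for conformal maps, it is the identity. Hence $r(x)=d_1(x,Z)$, where $Z$ is the closure of the set on which $(g_1,V_1)\ne(g_2,V_2)$.

If $Z$ were nonempty, this positive distance would decrease strictly along a minimizing geodesic from $x$ to $Z$. That contradicts Lemma A.6. ∎

**Proof of Theorem 3.4(b).** Suppose the Hamiltonians are not equivalent. Then the constant value $r_0$ of $r$ is finite. Fix $x\in U$, and choose $\delta<r_0/3$ so that $B(x,2\delta)$ is a small ball with closure in $U$. By (R), every $F_y$ with $d(x,y)\le\delta$ is the identity on $B(x,2\delta)$.

A geodesic $\gamma$ in $M_1$ that starts at $x$ and has length less than $r_0+\delta$ lies in $B_1(y,r_0)$ for some such $y$. One can take $y=\gamma(\delta)$, or $y=x$ if $\gamma$ is short. Let $G_\gamma$ be the germ of $F_y$ at the endpoint of $\gamma$. By (R), this germ does not depend on $y$. The same $y$ serves for all geodesics close to $\gamma$.

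Call $M_1$ *consistent* if $G_\gamma=G_{\gamma'}$ whenever $\gamma,\gamma'$ are minimizing geodesics from $x$ of length $r_0$ with a common endpoint. Define consistency of $M_2$ in the same way, using the maps $F_y^{-1}$. We show that an inconsistent surface contains the required closed geodesic, and then that both surfaces are inconsistent.

*Step 1: inconsistency gives a stable closed geodesic.* Suppose $\gamma,\gamma'$ violate consistency of $M_1$, with common endpoint $z$. Put $y=\gamma(\delta)$ and $y'=\gamma'(\delta)$. Both $F_y$ and $F_{y'}$ are defined on $B_1(z,\delta)$. By (R), they agree near no point of that ball.

Let $c_0$ be the loop that follows $\gamma$ and returns along $\gamma'$. Suppose a closed curve $c$, uniformly close to $c_0$, has length less than $2r_0$. Its starting point $x'$ lies in $B(x,\delta)$, and the whole curve lies in $B_1(x',r_0)$. Its first half lies in $B_1(y,r_0)$, and its second half lies in $B_1(y',r_0)$.

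The maps $F_y$, $F_{x'}$ and $F_{y'}$ are all the identity near $x'$. Applying (R) along each half, we find that they all agree near the point where the halves meet. That point lies in $B_1(z,\delta)$, a contradiction.

Thus $c_0$ locally minimizes length among closed curves. In particular it has no corners, so it is a stable closed geodesic through $x$ of length $2r_0$. The same argument applies to $M_2$.

*Step 2: consistency extends $F_x$.* Suppose $M_1$ is consistent. We claim that there is $\eta\in(0,\delta)$ such that, for minimizing geodesics $\gamma$ from $x$ of length less than $r_0+\eta$, the germ $G_\gamma$ depends only on the endpoint.

For lengths below $r_0$, it is the germ of $F_x$. If the claim failed, there would be pairs $\gamma_n,\gamma_n'$ with common endpoints, different germs, and lengths tending to $r_0$. A subsequence converges to a pair $\gamma,\gamma'$ of minimizing geodesics of length $r_0$ with a common endpoint. By consistency, the maps $F_y,F_{y'}$ associated with $\gamma,\gamma'$ agree near that endpoint. These maps also give the germs of $\gamma_n,\gamma_n'$ for large $n$, a contradiction.

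On $D=B_1(x,r_0+\eta)$, define $F(z)=G_\gamma(z)$, where $\gamma$ is any minimizing geodesic from $x$ to $z$. If $z_n\to z$, minimizing geodesics to $z_n$ have a subsequence converging to one that ends at $z$. Hence $F$ agrees near $z$ with a representative of $G_\gamma$. So $F$ is a local isometry that preserves the potentials and maps $D$ into $B_2(x,r_0+\eta)$.

If $M_2$ were also consistent, we would obtain such a map in the opposite direction, after decreasing $\eta$. By (R), the two maps would be inverse to each other. Then $r(x)>r_0$, which is false. So at least one surface is inconsistent.

*Step 3: neither surface is consistent.* By symmetry, suppose that $M_1$ is consistent and $M_2$ is not. Take two geodesics of $M_2$ that violate consistency, with endpoint $q$ and associated maps $F_y^{-1},F_{y'}^{-1}$.

Their pullbacks to $M_1$ are paths of length $r_0$ from $x$, so they lie in $D$. By (R), $F$ agrees with $F_y$ along the first pullback and with $F_{y'}$ along the second. Thus $F_y^{-1}$ and $F_{y'}^{-1}$ are two different local inverses of $F$ near $q$. It follows that they send $q$ to two distinct points of $D$, each within distance $r_0$ of $x$.

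Let $p^D$ be the Dirichlet heat kernel of $H_1$ on $D$. For $0\le f\in C_c^\infty(M_2)$, the function $(e^{-tH_2}f)\circ F$ is a nonnegative solution of the heat equation for $H_1$ on $D$. The Dirichlet solution with the same initial data is the smallest such solution. Hence, for almost every $q'\in M_2$,
$$p_2(t,x,q')\ge\sum_{z\in F^{-1}(q')}p^D(t,x,z).$$
Square this inequality and integrate over $q'$. Keeping the square terms, and one cross term on a small ball $A$ about $q$, gives
$$p_2(2t,x,x)\ge p^D(2t,x,x)+J(t),\tag{8}$$
where
$$J(t)=\int_Ap^D(t,x,F_y^{-1}q')\,p^D(t,x,F_{y'}^{-1}q')\,dq'.$$

Choose $A$ so that both of its preimages lie within distance $r_0+\eta/4$ of $x$. Minimizing geodesics from $x$ to points of $D$ stay in $D$, and the potential is bounded on $D$. So Varadhan's formula (Varadhan, 1967) gives $-4t\log p^D(t,x,z)\to d_1(x,z)^2$ for $z\in D$. By Fatou's lemma,
$$e^{(r_0+\eta/2)^2/2t}\,J(t)\to\infty\qquad(t\to0).\tag{9}$$

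On the other hand, let $\mu_x^D$ be the local spectral measure of the Dirichlet operator, and put
$$\omega(s)=\int\cos(s\sqrt\lambda)\,d(\mu_{1,x}-\mu_x^D)(\lambda).$$
This is a tempered distribution. By (F) and the product formula, it vanishes for $|s|<2(r_0+\eta)$. Therefore
$$p_1(2t,x,x)-p^D(2t,x,x)=(8\pi t)^{-1/2}\big\langle\omega,e^{-s^2/8t}\big\rangle=O\big(e^{-(r_0+\eta/2)^2/2t}\big).\tag{10}$$

Together, (8), (9) and (10) give $p_2(2t,x,x)>p_1(2t,x,x)$ for small $t$. This contradicts Lemma A.1.

Both surfaces are therefore inconsistent. Since $x\in U$ was arbitrary, Step 1 proves the theorem with $L=2r_0$. ∎

### A.6 Proof of Corollary 3.5

The set $\mathcal K$ is compact in the topology of locally uniform convergence. Suppose $V_n\to V$ in $\mathcal K$. The Feynman–Kac formula and dominated convergence give $p_n(t,x,x)\to p(t,x,x)$ for every $t>0$, with or without the mask.

By the continuity theorem for Laplace transforms, the finite measures $e^{-\lambda}d\mu_{n,x}$ converge weakly. They are supported on a common half-line, on which $e^\lambda\Phi((E-\lambda)/\sigma)$ is bounded and continuous. Hence $V\mapsto N_V(x,E)$ is continuous on $\mathcal K$.

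The pairs with $\max_{|x|\le R}|\hat V-V^\star|\ge\varepsilon$ form a compact set. By Theorem 3.4(a) if $d=2$, or Theorem 3.3(b) if $d\ge3$, this set is covered by the open sets
$$\{N_{\hat V}(x,E)\ne N_{V^\star}(x,E)\},\qquad(x,E)\in U\times I.$$
Choose a finite subcover. The corresponding sum of squares is continuous and positive on the compact set, so it is bounded below there by some $\tau>0$. ∎

### A.7 Proof of Proposition 4.1

*The LDOS agree.* Let $\omega=e^{2\pi i/3}$. The space $L^2(\mathbb R^2/\Lambda_\pm)$ is the orthogonal sum of three invariant sectors, indexed by $l=0,1,2$. Functions in sector $l$ are multiplied by $\omega^l$ under $s\mapsto s+1$, and by $\omega^{\mp l}$ under $t\mapsto t+1$. The sector $l=0$ is the same for both tori.

In sector $l$, the eigenspace for the eigenvalue $\lambda$ is spanned by products $X(s)Y(t)$ that have these multipliers and satisfy
$$-X''-\lambda fX=\kappa X,\qquad -Y''-2\lambda fY=-\kappa Y$$
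for some real $\kappa$.

For $l=1,2$, the multipliers are not real, so both one-dimensional problems have simple eigenvalues. Two products with different $\kappa$ have orthogonal $X$ factors and orthogonal $Y$ factors. They are therefore orthogonal for the weight $f(s)+2f(t)$.

The map $XY\mapsto X\overline Y$ thus sends an orthogonal eigenbasis of sector $l$ on one torus to an orthogonal eigenbasis of sector $l$ on the other. It preserves eigenvalues, norms and pointwise absolute values. So the LDOS agree.

*The tori are not isometric.* An isometry would lift to a conformal map $z\mapsto Az+b$ of the plane, with $A\Lambda_+=\Lambda_-$. The lattices have equal covolume, so $A$ is orthogonal, and the lift preserves the function $f(s)+2f(t)$.

The shortest vectors of $\Lambda_+$ are $\pm(1,1)$, and those of $\Lambda_-$ are $\pm(1,-1)$. Hence $A$ is a quarter turn or a reflection in a coordinate axis.

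A quarter turn would force $f$ and $2f$ to have the same oscillation, which is false. A reflection would force $f$ to be even about some point. Its first Fourier mode is even only about points of $\frac12\mathbb Z$, and its second mode is odd about those points. So this is impossible too. ∎

## Appendix B. Limitations and Future Work

We have not proved that the unmasked LDOS on a patch determines *every* smooth potential on $\mathbb R^d$ for $d\ge3$. Theorem 3.3(a) is generic in the sense of Baire and does not decide the question for a given analytic potential.

The operators are local and real, with smooth potentials. Exact exchange, magnetic fields and Coulomb singularities are not covered. Section 4 shows that data from a patch cannot determine an arbitrary nonlocal operator.

The constants in Corollary 3.5 come from compactness, and we give no rate. The mask is a device for proving uniqueness, and its scales shrink too quickly for numerical use. Finding a mask with quantitative stability is the natural next step toward a practical training loss.
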